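# The Best Order of Approximation for Balls

Claude

*Autonomous unpublished manuscript*

We determine how closely the unit ball of $\mathbb R^d$ can be approximated, in Hausdorff distance, by thresholding one linear combination of $T$ indicators of half-spaces. For all $d\ge3$ and $T>d$, the least error lies between $(d-2)/(44T)$ and $Cd/T$, where $C$ is an absolute constant. Cheang and Barron obtained the order $d/\sqrt T$, and later work gave $\sqrt{d/T}$. Our upper bound keeps their architecture, with nothing between the half-spaces and the single output threshold, and it loses no logarithm in $d$ or $T$. The lower bound holds for every Boolean combination of half-spaces. The sets that attain the best order are finite nets, and the construction extends to ellipsoids and to some other smooth bodies.

## 1. INTRODUCTION

Polytopes are a costly way to approximate the unit ball $B$ of $\mathbb R^d$. With $T$ facets, the best Hausdorff error has order $T^{-2/(d-1)}$ (Dudley [3], Gruber and Kenderov [6]). Cheang and Barron [2] proposed to let the half-spaces vote instead. They used sets

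$$\mathcal N=\Big\{x\in\mathbb R^d:\ \sum_{i=1}^T c_i1_{\{a_i\cdot x\ge b_i\}}\ge k\Big\} \tag{1}$$

with arbitrary real parameters. We call these *threshold sets of size $T$*. Let $\delta(d,T)$ be the infimum of the Hausdorff distance $\delta^H(B,\mathcal N)$ over all such sets. The main theorem of [2] says that $\delta(d,T)\le Cd/\sqrt T$, so that order $d^2/\varepsilon^2$ half-spaces give accuracy $\varepsilon$.

Artstein-Avidan, Friedland and Milman [1] lowered the count to order $d\varepsilon^{-2}\log(1/\varepsilon)$ by taking a majority of random slabs. Mendelson [10] showed how to remove the logarithm, which gives $\delta(d,T)\le C\sqrt{d/T}$. In fixed dimension, discrepancy methods improve the sampling rate $T^{-1/2}$ to $T^{-1/2-1/(2d)}$ (Matoušek [9], Siegel [11]).

We show that for every $d\ge3$ and every $T>d$,

$$\frac{d-2}{44\,T}\ \le\ \delta(d,T)\ \le\ C\,\frac dT. \tag{2}$$

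The ratio $d/T$ is familiar from one-bit sensing. Up to logarithms, it is the diameter of the cells into which $T$ well chosen hyperplanes cut a sphere (Jacques *et al.* [8], Tachella and Jacques [12]). That fact gives neither half of (2). Small cells are enough when further layers may decode the cell and compute a norm, but in (1) a single linear inequality must select all the right cells. For the lower bound, a set close to $B$ may contain large cells, and it need not contain any ball.

To explain our method, consider replacing each term of $\sum y_j^2$ by a step function. This costs a factor $\log d$, because every coordinate must be resolved at every dyadic magnitude. Only a few coordinates can be large at once, however. Suppose $y_i$ is large and the other coordinates in a block $J$ are small. For a slope $\alpha$ near $2y_i$, write

$$y_i^2=(y_i^2-\alpha y_i)+\alpha\sum_{j\in J}y_j-\sum_{j\in J\setminus\{i\}}\alpha y_j. \tag{3}$$

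The first term varies slowly and needs few steps. The second uses one direction for the whole block. The third can be absorbed into the terms for the small coordinates, provided each of them knows $\alpha$. We record $\alpha$ in tiny irrational displacements of those coordinates. A count of incidences with hyperplanes then excludes every point whose records are inconsistent.

The resulting set is a finite net inside $B$, whereas the sets in [1, 10] contain a smaller ball. If that extra property is required, the order $d/T$ is attained here only up to a factor $\log d$; see (4).

## 2. SOME BACKGROUND AND THE SUM OF SQUARES

Throughout, $|\cdot|$ is the Euclidean norm or the cardinality of a set, and $C$ is an absolute constant that may change from line to line.

A *network of size $T$* is a constant plus a linear combination of at most $T$ indicators of closed half-spaces. If $\psi:\mathbb R\to\mathbb R$ is locally constant outside a set of $n$ points, then $\psi(a\cdot x)$ is a network of size $2n$, whatever the values of $\psi$ at those points.

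A network takes finitely many values. Hence, if $F_1,F_2$ are networks, $F_1\ge0$, and $F_2\ge0$ on $\{F_1=0\}$, then for large $\Lambda$ the network $\Lambda F_1+F_2$ is nonnegative and has zero set $\{F_1=F_2=0\}$. We call this *stacking*. Likewise, for any network $G$, the set $\{F_1=0,\ G\le k\}$ equals $\{\Lambda F_1+G\le k\}$ for large $\Lambda$, so it is a threshold set.

We first record the elementary step function bound, for which we claim no novelty. Let $0<\varepsilon<1$ and $b_k=((1+\varepsilon)^k-1)/d$, and let $n$ be least with $b_n\ge1$. Put $\psi(t)=b_{k+1}$ if $b_k\le t^2<b_{k+1}$ with $k<n$, and $\psi(t)=2$ if $t^2\ge b_n$. In the first case $t^2\le\psi(t)\le(1+\varepsilon)t^2+\varepsilon/d$. Thus $\mathcal N=\{\sum\psi(x_j)\le1\}$ satisfies

$$(1-\varepsilon)B\subset\mathcal N\subset B,\qquad T\le Cd\,\varepsilon^{-1}\log(d+1). \tag{4}$$

Three lemmas are needed to remove the logarithm. The first enforces consistency. It concerns the following finite data.

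* There are *labels* $\lambda$ and *probes* $g$, with real numbers $\rho_\lambda$ and $\kappa_g$. These numbers, together with $1$, are linearly independent over $\mathbb Q$. Let $V$ be the rational span of $1$ and the $\rho_\lambda$.
* There is a set $P\subset\mathbb R$ of *marks*. Each mark lies in $\mathbb Q+n\rho_\lambda$ for some label $\lambda$ and positive integer $n$. These are unique, and are called its label and its *multiplicity*.
* Each probe $g$ has a label $\lambda_g$, a positive integer $w_g$, and a block $J_g$ of $2^{r_g}$ coordinate indices, where $r_g\ge1$. The block is identified with $\{-1,1\}^{r_g}$ by a fixed bijection $j\mapsto(\chi_1(j),\dots,\chi_{r_g}(j))$. With $\chi_0=1$, put $\ell_{g,q}(y)=\sum_{j\in J_g}\chi_q(j)y_j$.
* Each probe has sets $P_{g,0}\subset\mathbb Q+w_g\rho_{\lambda_g}+\kappa_g$ and $P_{g,q}\subset\mathbb Q\pm\kappa_g$ for $1\le q\le r_g$. Here $\pm$ denotes the union over both signs.

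At a point $y$, call the index $i$ *free* if $y_i\notin P$. Say that $g$ *passes test $q$* if $\ell_{g,q}(y)\in P_{g,q}$, and that $g$ is *active* if it passes some test. Define the network

$$D(y)=\#\{\text{free indices}\}-\sum_g\frac{\#\{\text{tests passed by }g\}}{r_g+1}. \tag{5}$$

**LEMMA 1.** *We have $D\ge0$. If $D(y)=0$, then every active probe $g$ passes all its tests, and $J_g$ contains exactly one free index $i(g)$. The map $g\mapsto i(g)$ is a bijection from the active probes to the free indices, and $y_{i(g)}\in\kappa_g+V$. The other coordinates in $J_g$ are marks with label $\lambda_g$, and their multiplicities sum to at most $r_gw_g/2$.*

*Proof.* Let $U$ be the set of free indices. Use a bar for classes in the rational vector space $\mathbb R/V$. Marks have class zero. So if $g$ is active, then $\bar\kappa_g$ lies in the span of the $\bar y_i$, $i\in U$. The $\bar\kappa_g$ are independent, so at most $|U|$ probes are active. This gives $D\ge0$.

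Suppose $D(y)=0$. Then exactly $|U|$ probes are active, they pass all their tests, and the $\bar y_i$, $i\in U$, are independent. For an active $g$ and every $q$,

$$\sum_{i\in U\cap J_g}\chi_q(i)\bar y_i=\pm\bar\kappa_g=\pm\sum_{i\in U\cap J_g}\bar y_i .$$

Thus every $\chi_q$ is constant on $U\cap J_g$. This set is nonempty because $\bar\kappa_g\ne0$, so it is a single index $i=i(g)$, and $\bar y_i=\bar\kappa_g$. The map $g\mapsto i(g)$ is therefore injective, and hence bijective.

Let $\Delta$ be the Hamming distance on $J_g$. Then

$$\sum_{q=1}^{r_g}\big(\ell_{g,0}(y)-\chi_q(i)\ell_{g,q}(y)\big)=2\sum_{j\in J_g\setminus\{i\}}\Delta(i,j)\,y_j .$$

On the left, the coefficient of $\rho_\lambda$ is $r_gw_g$ for $\lambda=\lambda_g$ and zero otherwise. On the right, all the $y_j$ are marks and all $\Delta(i,j)\ge1$. Comparing coefficients proves the last assertion. ∎

The second lemma isolates large coordinates. Isolation by expanders, and locating an index from sums indexed by its binary digits, are standard devices in sparse recovery (see Gilbert and Indyk [5]). The proof is in Appendix A.

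**LEMMA 2.** *Let $m\ge3$, $K\ge2$ and $d'\ge1$ be integers. There are families $\Pi_1,\dots,\Pi_m$, each consisting of disjoint $K$-element subsets of $\{1,\dots,d'\}$, with the following property. Suppose $\omega_j\ge0$ and $\sum_j\omega_j\le\Omega\le d'/(200m^2K^3)$. Then, for at least half of the values of $p$, all but at most $12\Omega/m$ of the indices $i$ with $\omega_i\ge1$ lie in a block $J\in\Pi_p$ such that $\sum_{j\in J\setminus\{i\}}\omega_j\le1$.*

The third lemma lets us pass the tests of a probe after a small displacement. The proof is in Appendix B.

**LEMMA 3.** *Let $r\ge2$ be even, $K=2^r$ and $J=\{-1,1\}^r$.*

(a) *Let $M$ be even with $2\le M\le K$, and let $\xi\in\mathbb R^J$. There is $z\in\mathbb Z^J$ such that $\sum_j\chi_q(j)z_j\in M\mathbb Z$ for $0\le q\le r$ and, for every $i\in J$,*

$$|z_i-\xi_i|\le r+3,\qquad \sum_{j\ne i}|z_j|\le\sum_{j\ne i}|\xi_j|+(r+1)M .$$

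(b) *Let $0\le v_j\le\sqrt K$ and $\sum_jv_j\le K/8$. There are $n_j\in\{1,2,4,\dots,\sqrt K\}$ with $n_j\ge v_j$, $\sum_jn_j=3K/2$, and $\sum_j\chi_q(j)n_j=0$ for $1\le q\le r$.*

## 3. A NET ON WHICH THE NORM CAN BE READ

The case needed for the ball is $\varphi(t)=t^2$. The general case has the same proof.

**PROPOSITION 1.** *There are absolute constants $C_1,C_2$ with the following property. Let $d,Q$ be positive integers and $\varepsilon=1/Q$. Let $\varphi:\mathbb R\to\mathbb R$ have a $2$-Lipschitz derivative, and put $\Phi(y)=\sum_j\varphi(y_j)$. Then there are networks $D_*\ge0$ and $G$ on $\mathbb R^d$, of total size at most $C_2dQ$, such that $Z=\{D_*=0\}$ is finite and*

(a) *$\Phi(y)\le G(y)\le\Phi(y)+\varepsilon|y|^2$ for all $y\in Z$;*

(b) *every $x$ with $|x|^2\le d$ is within distance $C_1\varepsilon\sqrt d$ of $Z$.*

*Proof.* **Step 1: Scales.** For an integer $s$, put

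$$L=2^s,\qquad r=2\lfloor s/20\rfloor,\qquad K=2^r,$$

so that $2^{s/10}/4\le K\le2^{s/10}$. We usually suppress the dependence on $s$. Fix an absolute integer $s_0\ge100$ such that $K\ge s^{400}$ for all $s\ge s_0$.

The *scales* are the integers $s\ge s_0$ with $4^s\le d$; there may be none. A number $t$ has scale $s$ if $L\le|t|<2L$. A scale is *low* if $s^{30}\le Q$, and *high* otherwise. For a high scale put $m=s^{122}$. For a low scale put

$$m=s^{18}K,\qquad \gamma=\frac L{s^4},\qquad u=\frac L{s^5K},\qquad h=\frac{\varepsilon L}{s\sqrt K},\qquad M=s^{24}\sqrt K .$$

Then $u\ge1$, $h$ is rational, $M$ is even, $M\le K$, and $hM=\varepsilon Ls^{23}$.

At each low scale, cut $(L,2L)$ and $(-2L,-L)$ into a total of $2s^2$ open intervals $I$ of length $L/s^2$. Let $I'$ be the set of points of $I$ at distance at least $\gamma$ from both endpoints.

For each low scale $s$ and each $p\le m$, reserve a separate coordinate $e(s,p)$, called a *switch*. Since $m\le2^{s/5}$, there are at most $\min(\sqrt d,d/2)$ switches. The other $d'\ge d/2$ coordinates are *ordinary*. For each scale, take families $\Pi_1,\dots,\Pi_m$ of blocks of ordinary coordinates from Lemma 2.

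**Step 2: Marks, probes and switch values.** The labels are $0$, $*$, and the intervals $I$ of all the low scales. Choose all the independent numbers $\rho_\lambda,\kappa_g$ in $(0,\varepsilon/d^2)$.

The marks with label $0$ are obtained by adding $\rho_0$ to each of the following numbers:

* the multiples of $\varepsilon$ in $[-2^{s_0},2^{s_0}]$;
* for each low scale, the multiples of $\varepsilon Ls^2$ in $[-2L,2L]$;
* for each low scale, the multiples of $\varepsilon L$ within $4\gamma$ of an endpoint of one of its intervals.

The only mark with label $*$ is $\rho_*$. The marks with label $I$ are the points of

$$(h\mathbb Z+n\rho_I)\cap[-nu,nu],\qquad n=1,2,4,\dots,\sqrt K. \tag{6}$$

At a low scale there is one probe $g$ for each $p$, each $J\in\Pi_p$ and each interval $I$ of that scale. It has block $J$, label $I$, switch $e(g)=e(s,p)$, and $w_g=3K/2$. Its sets are

$$P_{g,0}=(hM\mathbb Z+w_g\rho_I+\kappa_g)\cap I',\qquad P_{g,q}=(hM\mathbb Z\pm\kappa_g)\cap[-2L,2L].$$

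At a high scale there is one probe for each $p$ and each $J\in\Pi_p$. It has block $J$, label $*$, and $w_g=K$. Its sets are

$$P_{g,0}=(\varepsilon L\mathbb Z+K\rho_*+\kappa_g)\cap[-3L,3L],\qquad P_{g,q}=(\varepsilon L\mathbb Z\pm\kappa_g)\cap[-3L,3L].$$

A switch of scale $s$ is *off* if its value lies in $\varepsilon\mathbb Z\cap[-\sqrt d,\sqrt d]$. It is *on* if its value lies in

$$A_s=\rho_0+\Big(\tau\mathbb Z\cap\big[-2\sqrt{d/m},\,2\sqrt{d/m}\,\big]\Big),\qquad \tau=\varepsilon\lceil\sqrt d\,\rceil/s .$$

Put $\zeta=hM/\tau$, a positive rational number.

**Step 3: The zero set.** Form $D$ as in (5), using only the ordinary coordinates. Obtain $D_1\ge0$ by adding two counts to $D$: the number of switches that are neither off nor on, and the number of pairs of distinct switches $e,e'$ of a common scale $s$ with $y_e+y_{e'}\in A_s+A_s$.

Off values are rational, and on values lie in $\mathbb Q+\rho_0$. So $D_1=0$ means exactly that $D=0$, every switch is off or on, and at most one switch of each scale is on.

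Next put

$$D_2(y)=\sum_{g\text{ low}}\Big(1_{\{\ell_{g,0}(y)\in P_{g,0}\}}-1_{\{\ell_{g,0}(y)+\zeta y_{e(g)}\in P_{g,0}+\zeta A_s\}}\Big),$$

where $s$ and $\zeta$ belong to the scale of $g$. Suppose $D_1(y)=0$. By Lemma 1, $\ell_{g,0}(y)+\zeta y_{e(g)}$ is congruent modulo $V$ to a sum of numbers $\kappa_{g'}$ with $g'$ active. So both indicators vanish when $g$ is inactive. When $g$ is active, the first indicator is $1$. The second is $1$ if the switch $e(g)$ is on, and the coefficient of $\rho_0$ shows that it is $0$ if the switch is off. Thus $D_2(y)\ge0$, with equality exactly when every active low probe has its switch on.

Suppose now that $D_1(y)=D_2(y)=0$. The active probes of one low scale then come from a single family $\Pi_p$. They have different free indices, so their blocks are different, and hence disjoint. Blocks of active probes at different low scales are also disjoint, since their labels differ. Consequently

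$$D_3(y)=\#\{\text{ordinary }j:\ y_j\text{ is a mark labelled by an interval}\}-\sum_{g\text{ low}}(|J_g|-1)\,1_{\{\ell_{g,0}(y)\in P_{g,0}\}}$$

is nonnegative. It vanishes exactly when every coordinate labelled by an interval lies in the block of an active low probe.

Let $D_*$ be the result of stacking $D_1,D_2,D_3$. On $Z=\{D_*=0\}$, the marks and switches have finitely many possible values. Each free coordinate is determined by marks and a point of some $P_{g,0}$. So $Z$ is finite.

**Step 4: The network $G$ and the proof of (a).** Let $\alpha_I$ be the value of $\varphi'$ at the midpoint of $I$, so that $|\varphi'-\alpha_I|\le L/s^2$ on $I$. Cut $I$ into $\lceil Q/s^4\rceil$ equal pieces, each of length at most $\varepsilon Ls^2$. On each piece, let $\theta$ be the supremum of $\varphi(t)-\alpha_It$ over that piece. Then

$$0\le\theta(t)+\alpha_It-\varphi(t)\le\varepsilon L^2\le\varepsilon t^2\qquad(t\in I). \tag{7}$$

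Outside the intervals $I$, put $\theta=0$. Define $G$ as the sum of the following terms.

* A switch $e$ contributes $\varphi(y_e)$ if it is off or on, and zero otherwise.
* An ordinary coordinate contributes $\varphi(y_j)-\alpha_Iy_j$ if it is a mark with label $I$. It contributes $\varphi(y_j)$ if it is any other mark, and $\theta(y_j)$ if it is free.
* A probe contributes zero unless $\ell_{g,0}(y)\in P_{g,0}$. In that case, a probe with label $I$ contributes $\alpha_I\ell_{g,0}(y)$, and a high probe contributes $(\varphi-\theta)\big(\ell_{g,0}(y)-(K-1)\rho_*\big)$.

Each term is a step function of one linear form, so $G$ is a network.

Let $y\in Z$. For an active high probe, $\ell_{g,0}(y)-(K-1)\rho_*=y_{i(g)}$. The probe and its free coordinate therefore contribute $\varphi(y_{i(g)})$ together.

By Step 3, each coordinate with label $I$ lies in the block of exactly one active low probe, and that probe has label $I$. The terms $\alpha_Iy_j$ thus cancel as in (3), leaving

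$$G(y)-\Phi(y)=\sum_{g\text{ low, active}}\big(\theta(y_{i(g)})+\alpha_{\lambda_g}y_{i(g)}-\varphi(y_{i(g)})\big). \tag{8}$$

For an active probe with label $I$, Lemma 1 and (6) give

$$|\ell_{g,0}(y)-y_{i(g)}|\le\tfrac34\,rKu<sKu=\gamma .$$

Since $\ell_{g,0}(y)\in I'$, we have $y_{i(g)}\in I$. Now (7) and (8) prove (a).

**Step 5: The size.** We use $s^{30}\le Q$ repeatedly at the low scales.

For one interval $I$, the number of marks in (6) is at most $4\sqrt K\,u/h+s=4Q/s^4+s$. So a low scale supplies at most $CQ/s^2$ marks labelled by intervals. The same bound holds for its marks with label $0$ and for its breakpoints of $\theta$. Summing over $s$, and including the first group of marks, each ordinary coordinate needs at most $CQ$ breakpoints.

A low scale has at most $2s^2md/K=2s^{20}d$ probes, with at most $s$ tests each. The sets $P_{g,q}$ and $A_s$ have at most $CQ/s^{23}$ points. So does $P_{g,0}+\zeta A_s$, because it is a sum of two arithmetic progressions with the same step $hM$. The probes of this scale therefore cost at most $CdQ/s^2$.

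The probes of a high scale cost at most $Cs^{123}dQ/K\le CdQ/s^2$.

Finally, there are at most $\sqrt d$ switches, each with at most $CQ\sqrt d$ allowed values, and at most $d$ pairs of switches, each costing at most $CQ$. The total size of $D_*$ and $G$ is thus at most $C_2dQ$.

**Step 6: Proof of (b).** Let $|x|^2\le d$. At most $d/L^2$ coordinates of $x$ have scale $s$. We build a nearby point $y$ in stages. Certain large ordinary coordinates will be called *leaders*, and each leader will have a block. In both uses of Lemma 2 below, the required bound on $\Omega$ follows from $s^{400}\le K\le L^{1/10}$ and $d'\ge d/2$.

*High scales.* At each high scale, apply Lemma 2 with $\omega_j=s^{60}x_j^2/L^2$ and $\Omega=s^{60}d/L^2$, and choose a good $p$. Apart from at most $12d/(s^{62}L^2)$ *exceptions*, every ordinary coordinate $i$ of scale $s$ has a block $J\in\Pi_p$ with

$$\sum_{j\in J\setminus\{i\}}x_j^2\le L^2/s^{60}\le\varepsilon^2x_i^2. \tag{9}$$

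These $i$ are the leaders. For all the leaders of all the high scales, first put $y_j=\rho_*$ on $J\setminus\{i\}$. Then, for each leader $i$ still unassigned, round $x_i$ toward zero to a multiple of $\varepsilon L$ and add $\rho_*+\kappa_g$, where $g$ is the probe of its block. This probe passes all its tests, since $\sum_j\chi_q(j)=0$ for $q\ge1$. By (9), the total squared displacement so far is at most $C\varepsilon^2d$.

*Low scales.* Treat these in decreasing order. At scale $s$, let $W$ be the union of the blocks of all leaders of larger scales. Then

$$|W|\le\sum_{k\ge1}4K\,2^{k/10}\,\frac d{4^kL^2}\le\frac{2Kd}{L^2}.$$

Apply Lemma 2 with $\omega_j=s^{12}Kx_j^2/L^2+2\cdot1_W(j)$ and $\Omega=2s^{12}Kd/L^2$. Fewer than $m/4$ values of $p$ have $|x_{e(s,p)}|>2\sqrt{d/m}$, so we can choose a good $p$ for which this does not happen. Turn the switch $e(s,p)$ on, moving it by at most $3\varepsilon\sqrt d/s$. Turn the other switches of this scale off, moving each by at most $\varepsilon$.

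Lemma 2 leaves at most $24d/(s^6L^2)$ exceptions. The leaders are now the ordinary coordinates $i\notin W$ of scale $s$ that are not exceptions and for which $x_i$ is more than $3\gamma$ from every endpoint of this scale. Their blocks avoid $W$. The blocks are also pairwise disjoint, because $\omega_i>1$ for each leader.

Fix a leader $i$ with block $J$. Let $I$ be the interval containing $x_i$, and let $g$ be the corresponding probe. We have $\sum_{j\in J\setminus\{i\}}x_j^2\le L^2/(s^{12}K)$. Hence, within $J$,

$$\max_{j\ne i}|x_j|\le\sqrt K\,u/s,\qquad\sum_{j\ne i}|x_j|\le Ku/s .$$

Apply Lemma 3(a) with $\xi_j=x_j/h$. Since $r+3\le s$ and $\varepsilon\le s^{-30}$, we get $|hz_j-x_j|\le\varepsilon L/\sqrt K$ for all $j\in J$, and

$$\max_{j\ne i}|hz_j|\le2\sqrt K\,u/s,\qquad\sum_{j\ne i}|hz_j|\le Ku/s+\varepsilon Ls^{24}\le2Ku/s .$$

So Lemma 3(b) applies with $v_i=0$ and $v_j=(|hz_j|+\varepsilon/d)/u$ for $j\ne i$. Put

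$$y_j=hz_j+n_j\rho_I\quad(j\in J\setminus\{i\}),\qquad y_i=hz_i+n_i\rho_I+\kappa_g .$$

Each added offset is at most $\varepsilon/d$. For $j\ne i$ we have $|y_j|\le v_ju\le n_ju$, so $y_j$ is a mark with label $I$.

Lemma 3 places every $\ell_{g,q}(y)$ in the required progression. Also $|y_i-x_i|\le\gamma$ and $\sum_{j\ne i}|y_j|\le Ku/8\le\gamma$. Therefore $\ell_{g,0}(y)\in I'$ and $|\ell_{g,q}(y)|\le2L$, and $g$ passes all its tests. The squared displacement on $J$ is at most $4\varepsilon^2L^2\le4\varepsilon^2x_i^2$.

*The remaining coordinates.* Move each of these to a nearest mark with label $0$. There are four cases.

* A coordinate with $|x_j|<2^{s_0}$ moves by at most $2\varepsilon$.
* A coordinate of low scale within $3\gamma$ of an endpoint moves by at most $2\varepsilon|x_j|$.
* An exception of low scale $s$ moves by at most $2\varepsilon Ls^2$. The squares of these displacements sum to at most $96\varepsilon^2d/s^2$.
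* An exception of high scale $s$ moves by at most $3L$, since $\rho_0$ is a mark. The squares sum to at most $108d/s^{62}\le108\varepsilon^2d/s^2$.

Adding all the displacements gives $|y-x|^2\le C_1^2\varepsilon^2d$.

Every free index of $y$ has its own probe passing all tests, so $D(y)\le0$. By Lemma 1, $D(y)=0$ and no other probe is active. One switch of each low scale is on, and it is the switch of all the active probes of that scale. Marks labelled by intervals occur only in the blocks of these probes. Thus $D_1(y)=D_2(y)=D_3(y)=0$, and $y\in Z$. ∎

## 4. BOUNDING THE HAUSDORFF DISTANCE FROM ABOVE AND BELOW

Recall that $\delta^H(F,F')$ is the infimum of the numbers $\varepsilon$ for which each of the two sets lies in the $\varepsilon$-neighborhood of the other.

**THEOREM 1.** *There is an absolute constant $C$ such that, for every ball $B_R\subset\mathbb R^d$ of radius $R$ and every $T>d$, some threshold set $\mathcal N\subset B_R$ of size $T$ satisfies*

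$$\delta^H(B_R,\mathcal N)\le CR\,\frac dT .$$

*Proof.* By translation and scaling, take the center at the origin and $R=\sqrt d$. Let $Q=\lfloor T/(C_2d)\rfloor$. If $Q<C_1+1$, use $\mathcal N=\{0\}$, which is an intersection of $d+1$ half-spaces.

Otherwise apply Proposition 1 with $\varphi(t)=t^2$, and put $\mathcal N=\{D_*=0,\ G\le d\}$. This is a threshold set of size $T$, and it lies in $B_R$ by part (a).

Given $x\in B_R$, part (b) provides $y\in Z$ within $C_1\varepsilon R$ of $(1-(C_1+1)\varepsilon)x$. Then $|y|\le(1-\varepsilon)R$, so $G(y)\le(1+\varepsilon)|y|^2\le d$ and $y\in\mathcal N$. Finally, $|x-y|\le(2C_1+1)\varepsilon R$ and $\varepsilon\le2C_2d/T$. ∎

For the converse we allow any rule for combining the half-spaces.

**THEOREM 2.** *Let $d\ge3$. If membership in $\mathcal N\subset\mathbb R^d$ is determined by membership in $T$ given half-spaces, then*

$$\delta^H(B_R,\mathcal N)\ge R\,\frac{d-2}{44\,T}.$$

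*Proof.* Take $B_R=B$. We may assume that the distance is finite. Fix $\varepsilon>\delta^H(B,\mathcal N)$, and put $t=22\varepsilon$, $\eta=\sqrt{89}\,\varepsilon$ and $n=d-2$.

Let $x$ be a unit vector, and choose $y\in\mathcal N$ with $|x-y|\le\varepsilon$. The points that lie in exactly the same half-spaces as $y$ belong to $\mathcal N$. Their closure is a polyhedron $X\subset(1+\varepsilon)B$. Let $z$ be the point of $X$ nearest to $(1+t)x$. Since $y\in X$ and $x\cdot z\le1+\varepsilon$,

$$(t+\varepsilon)^2\ge|tx+(x-z)|^2\ge t^2-2t\varepsilon+|x-z|^2 .$$

Hence $|x-z|\le\eta$.

Let $F$ be the intersection of those bounding hyperplanes that pass through $z$, with $F=\mathbb R^d$ if there are none. Let $\pi_F$ be the orthogonal projection onto the linear subspace parallel to $F$. A neighborhood of $z$ in $F$ lies in $X$, so $\pi_F(tx+x-z)=0$. We conclude that

$$\operatorname{dist}(x,F)\le\eta,\qquad|\pi_Fx|\le\eta/t. \tag{10}$$

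If $F$ has codimension at least $n$, replace it by the intersection of $n$ of these hyperplanes with independent normals, and keep only the first condition in (10). The unit sphere is thus covered by sets $Y_F$, indexed by flats of codimension $j\le n$, where $Y_F$ is defined by (10) if $j<n$ and by its first condition if $j=n$. There are at most $\binom Tj$ flats of codimension $j$.

To bound the normalized surface measure of $Y_F$, project onto an $n$-dimensional subspace that contains all the normals to $F$. Since $n=d-2$, the uniform distribution on the sphere projects to the uniform distribution on the unit ball $B^n$. The image of $Y_F$ lies in the product of a $j$-dimensional ball of radius $\eta$ and an $(n-j)$-dimensional ball of radius $\eta/t$. As $B^j\times B^{n-j}\subset\sqrt2\,B^n$, the measure of $Y_F$ is at most $2^{n/2}(\eta/t)^nt^j$.

Now $2\eta^2/t^2=178/484<1/e$. Summing over the cover gives

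$$1\le e^{-n/2}\sum_j\binom Tjt^j\le\exp(-n/2+22\varepsilon T).$$

Thus $\varepsilon\ge n/(44T)$. ∎

Theorems 1 and 2 together prove (2).

## 5. ELLIPSOIDS AND OTHER BODIES

An invertible affine map carries threshold sets to threshold sets of the same size. It changes distances by factors lying between its extreme singular values. This gives the following consequence.

**COROLLARY 1.** *Let $d\ge3$ and $T>d$. For an ellipsoid with shortest semi-axis $R_{\min}$ and longest semi-axis $R_{\max}$, the best Hausdorff error among threshold sets of size $T$ lies between $R_{\min}(d-2)/(44T)$ and $CR_{\max}d/T$.*

Cheang and Barron [2, Section 6] suggest extending their theorem to other smooth convex sets. Proposition 1 does this for one family, with the same dependence on dimension as for the ball.

**THEOREM 3.** *Let $f:\mathbb R\to\mathbb R$ be convex, with $f(0)=0$, $f(t)\ge t^2$, and $f'$ Lipschitz with constant $2\beta$, where $\beta\ge1$. Put $\mathcal D=\{x:\sum_jf(x_j)\le1\}$. For every $T>d$ there is a threshold set $\mathcal N\subset\mathcal D$ of size $T$ with $\delta^H(\mathcal D,\mathcal N)\le C\beta d/T$.*

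*Proof.* Since $\mathcal D\subset B$, the set $\{0\}$ suffices unless $T/d$ is a large multiple of $\beta$. In the remaining case, apply Proposition 1 with $Q=\lfloor T/(C_2d)\rfloor$ and $\varphi(t)=(d/\beta)f(t/\sqrt d)$. Then $\sqrt d\,\mathcal D=\{\Phi\le d/\beta\}$ contains the threshold set $\{D_*=0,\ G\le d/\beta\}$.

Let $x\in\sqrt d\,\mathcal D$ and $x'=(1-\eta)x$, where $0<\eta<1$. By convexity, $\Phi(x')\le(1-\eta)d/\beta$. Choose $y\in Z$ within $C_1\varepsilon\sqrt d$ of $x'$. Since $\varphi'(0)=0$,

$$G(y)\le\Phi(x')+2|x'|\,|y-x'|+|y-x'|^2+\varepsilon|y|^2\le(1-\eta)d/\beta+C_3\varepsilon d$$

for an absolute constant $C_3$. Take $\eta=C_3\beta\varepsilon$. Then $G(y)\le d/\beta$ and $|x-y|\le C\beta\varepsilon\sqrt d$. Rescaling by $1/\sqrt d$ completes the proof. ∎

## 6. REMARKS

The restriction $d\ge3$ in (2) is necessary for the order $d/T$ to be sharp, since polygons already give order $T^{-2}$ in the plane.

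Theorem 1 is a statement about the number of half-spaces. The construction uses large weights of both signs and finely placed thresholds, as (1) allows. The absolute constant it produces is very large, and we have not tried to reduce it.

A finite net says nothing about approximation in volume, for which (4) should be used. That bound gives a relative volume error of at most $Cd^2\log(d+1)/T$, compared with order $d^2/\sqrt T$ in [2].

If one insists that $(1-\varepsilon)B\subset\mathcal N\subset B$, then Theorem 2 and (4) place the least size of a threshold set between orders $d/\varepsilon$ and $d\log d/\varepsilon$. We do not determine the exact order under this stronger requirement.

## APPENDIX A

We prove Lemma 2. The existence of the expander is the usual probabilistic argument (see [7]). Hall's theorem is applied to it as in Feldman *et al.* [4].

Take $m$ independent uniformly random orderings of $\{1,\dots,d'\}$. Form $\Pi_p$ by cutting the $p$th ordering into consecutive blocks of length $K$ and discarding the remainder. Blocks from different families are counted as different.

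Fix a set $W$ of $n\le d'/(100m^2K^2)$ indices, and reveal their $mn$ positions one at a time. Call a step a *failure* if the position is discarded or falls in a block already hit. Given the past, a failure has probability at most $nK/(d'-n)\le2nK/d'$. So the probability that some set of size $n$ has at least $2n$ failures is at most

$$\binom{d'}n\binom{mn}{2n}\Big(\frac{2nK}{d'}\Big)^{2n}\le\Big(\frac{e^3m^2K^2n}{d'}\Big)^n\le4^{-n}.$$

The sum over $n\ge1$ is less than $1$. We may therefore fix the families so that every such $W$ meets at least $(m-2)|W|$ blocks.

Given the weights, let $H=\{j:\omega_j\ge1/(2K)\}$. Then $|H|\le2K\Omega\le d'/(100m^2K^2)$. Apply Hall's marriage theorem to $m-2$ copies of each index of $H$. It lets each $j\in H$ *own* $m-2$ of the blocks containing it, with no block owned twice.

For $\omega_i\ge1$, call the pair $(i,p)$ *bad* if $i$ owns no block of $\Pi_p$, or if the other members of $H$ in the block it owns have total weight greater than $1/2$. There are at most $2\Omega$ pairs of the first kind. Each $j\in H$ lies in at most two blocks that it does not own, so there are at most $4\Omega$ pairs of the second kind. Hence at least half of the values of $p$ occur in at most $12\Omega/m$ bad pairs.

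If $(i,p)$ is not bad, the block of $i$ has the required property, because the indices outside $H$ contribute at most $1/2$ to it. ∎

## APPENDIX B

We prove Lemma 3.

(a) Round each $\xi_j$ toward zero to an even integer. All the sums $\sum_j\chi_q(j)z_j$ are then even. Adding $1$ at two antipodal vertices of the cube raises the sum with $q=0$ by $2$ and leaves the others unchanged. For $q\ge1$, adding $\chi_q(j)$ at both ends $j$ of an edge in direction $q$ raises the $q$th sum by $2$ and leaves the others unchanged.

For each $q$ there are $K/2$ disjoint pairs of the relevant kind, and fewer than $M/2$ of them bring the $q$th sum into $M\mathbb Z$. Each of the $r+1$ corrections thus changes fewer than $M$ entries, each by $1$. Both bounds follow.

(b) Give each antipodal pair $\{j,-j\}$ the least power of two $n$ with $n\ge\max(1,v_j,v_{-j})$. Then $n\le\sqrt K$ and $n-1\le2(v_j+v_{-j})$. The sum $E$ of the numbers $n-1$ over the $K/2$ pairs is therefore at most $K/4$. In particular, at least $K/4$ pairs have $n=1$.

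Raise $K/4-E$ of these pairs to $n=2$, and let $n_j$ be the value on the pair containing $j$. The $n_j$ sum to $3K/2$. The sums with $q\ge1$ vanish because $n_j=n_{-j}$. ∎
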